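# A Short Proof of the Packing Theorem for Node Weighted Steiner Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

The packing theorem of Moss and Rabani turns node weights that satisfy the rooted node cut conditions in an undirected graph on $n$ nodes into a convex combination of connected sets containing the root. Each node is covered at least to its weight and at most to $O(\log n)$ times its weight. The original proof depends on a flawed primal-dual algorithm, which Könemann, Sadeghian, and Sanità replaced by a considerably more involved one. We give a short proof with a deterministic polynomial time construction. It rests on one merging lemma, proved with disks of fixed radii and shortest paths. We also recover the $O(\log n)$ approximation guarantees for the prize collecting problem (in Lagrangian multiplier preserving form), for the quota problem, and, with the budget exceeded by at most a factor of 2, for the budget problem.

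## 1 Introduction

Let $G=(V,E)$ be an undirected graph on $n$ nodes with a root $r$, and let each node $v$ have a cost $c(v)\ge 0$ and a profit $\pi(v)\ge 0$. A *rooted set* is a connected set of nodes that contains $r$. We write $f(S)=\sum_{v\in S}f(v)$ and $f\cdot g=\sum_{v\in V}f(v)g(v)$. All input numbers are rational. Moss and Rabani (2001) study three problems over rooted sets $T$. The *prize collecting* problem minimizes $c(T)+\pi(V\setminus T)$. The *quota* problem minimizes $c(T)$ subject to $\pi(T)\ge Q$. The *budget* problem maximizes $\pi(T)$ subject to $c(T)\le B$.

Their main theorem concerns the relaxation that these problems share. Call $d:V\to[0,1]$ *feasible* if $d(r)=1$ and, for every $v\ne r$, each node cut separating $v$ from $r$ has weight at least $d(v)$. Throughout the paper,

$$h=1+\lfloor\log_2 n\rfloor,\qquad \beta=61h .$$

We give a new proof of the theorem.

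**Theorem 1.** *Given a feasible $d$, one can compute in deterministic polynomial time*

1. *a packing of rooted sets in which, for every node $v$, the sets containing $v$ have total weight between $d(v)/\beta$ and $d(v)$; and*
2. *a packing of rooted sets in which, for every node $v$, the sets containing $v$ have total weight between $d(v)$ and $\min\{1,\beta d(v)\}$.*

Klein and Ravi (1995) give a logarithmic approximation for the node weighted Steiner tree problem, and Guha, Moss, Naor, and Schieber (1999) show that the guarantee holds against the relaxation. Moss and Rabani combine this work with the moat growing method of Goemans and Williamson (1995) to attack the prize collecting problem. They then derive Theorem 1 by the ellipsoid method, extending an argument of Carr and Vempala (2000). The derivation needs a *Lagrangian multiplier preserving* guarantee, in which the logarithmic factor multiplies the cost but not the lost profit. Obtaining this guarantee is the hard part of the theorem.

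Könemann, Sadeghian, and Sanità (2013) give a counterexample to the guarantee claimed for the Moss–Rabani algorithm, and prove the guarantee for a new algorithm. Theirs is the only correct earlier proof that we know. It grows a laminar family of moats in each phase and assigns an age and a core to each moat. Two mutually recursive procedures build a tree through the nested moats, and the analysis combines a charging scheme across the levels of nesting with a potential function. Simpler arguments exist for other guarantees. Bateni, Hajiaghayi, and Liaghat (2013) use disks in place of moats to get a prize collecting guarantee that does not preserve multipliers. Koutsoutis, Lerner, Levin, and Yu (2026) give a short randomized rounding for the case in which all terminals must be connected.

We prove the needed guarantee as a rounding statement.

**Theorem 2.** *Given a feasible $d$ and $c,\pi\ge 0$, one can compute in deterministic polynomial time a rooted set $T$ with*

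$$c(T)+\pi(V\setminus T)\ \le\ \beta\,c\cdot d+\pi\cdot(1-d). \tag{1}$$

The main step is Lemma 3, which joins some terminals to the root or to a heavier terminal at a cost proportional to their own weight alone. Its proof uses disks, as Bateni et al. do. It also borrows two ideas from Könemann et al.: connect every terminal that helps pay for a node of a path, and shortcut the path so that each terminal pays for at most two of its nodes. The difference is that our disks have unequal radii, may overlap freely, and are measured in the *original* costs. A path inside a disk is therefore paid for by the center alone, and nothing has to be connected recursively. The proof needs no moats, contraction, or pruning. Theorem 2 follows from the lemma by a harmonic sum and a doubling argument.

Section 2 proves Theorem 2 and applies it to the prize collecting problem. Section 3 deduces Theorem 1. The whole proof of Theorem 1 is in Sections 2.1, 2.2, and 3, and uses only max-flow min-cut and standard linear programming facts. For completeness, Sections 4 and 5 derive the quota and budget results.

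## 2 The Prize Collecting Problem

Let $\operatorname{dist}(u,v)$ be the least cost of a path from $u$ to $v$, counting both ends. A *flow* from $v$ to $r$ is an assignment of non-negative weights to $v$–$r$ paths. By the max-flow min-cut theorem, a vector $d:V\to[0,1]$ with $d(r)=1$ is feasible exactly when every $v$ has a flow of value $d(v)$ to $r$ that puts at most $d(u)$ on each node $u$. Averaging over this flow gives the following fact. If $d$ is feasible and $d(v)>0$, then for any node lengths $\ell\ge0$, an $\ell$-shortest $v$–$r$ path $P$ satisfies

$$d(v)\,\ell(P)\le \ell\cdot d. \tag{2}$$

### 2.1 The Algorithm

Fix $c$, $\pi$, and a feasible $d$. The algorithm has one subroutine, which it calls with various weights $w$. The graph and the costs never change.

**Lemma 3.** *Let $w\ge 0$ be node weights with $w(r)=0$ and $w\cdot d>c\cdot d$. Call the nodes of positive weight terminals. In polynomial time one can find a non-empty set $A$ of terminals, a node $t\notin A$, and a connected set $S\supseteq A\cup\{t\}$ such that*

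$$c(S)\le 12\,w(A),$$

*and either $t=r$ or $w(t)\ge w(s)$ for every $s\in A$.*

Put $L=c\cdot d$. If $L=0$, output $\{v: d(v)>0\}$. The flows show that this set is connected, and it satisfies (1). So assume $L>0$. As in the threshold rounding of Bienstock, Goemans, Simchi-Levi, and Williamson (1993), call $v$ *high* if $d(v)\ge 1/2$, and *low* otherwise. Start with $T=\{r\}$.

**Phase 1: high nodes.** Let $X$ be the set of high nodes other than $r$. While $X\neq\emptyset$, do the following.

1. Give weight $3L/|X|$ to each node of $X$ and weight 0 to all other nodes. Then $w\cdot d\ge 3L/2>L$.
2. Apply Lemma 3, add $S$ to $T$, and remove $A$ from $X$.

**Phase 2: low nodes.** We maintain disjoint *clusters* of low nodes, and a set $S_K$ for each cluster $K$. Initially each low node is a cluster by itself, with $S_K=\emptyset$. The *leader* of $K$ is a node of $K$ with the largest value of $d$. It has weight $\pi(K)/(24h)$, and nodes that are not leaders have weight 0. While $w\cdot d>L$, do the following.

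1. Apply Lemma 3. Merge the clusters whose leaders lie in $A\cup\{t\}$ into one cluster $K$. Let $S_K$ be the union of $S$ and the sets of those clusters.
2. If $t=r$, add $S_K$ to $T$ and *retire* $K$, so that it is no longer a cluster.

Finally, output $T$.

### 2.2 Analysis

**Proof of Lemma 3.** If some terminal $s$ has $\operatorname{dist}(s,r)<2w(s)$, return $A=\{s\}$, $t=r$, and a cheapest $s$–$r$ path. Assume that there is no such terminal. Define the *disk* of a terminal $s$ by

$$N(s)=\{u:\ \operatorname{dist}(s,u)-c(u)<2w(s)\}.$$

Order the terminals by non-decreasing weight, and write $s\prec t$ if $s$ comes before $t$. In this order, each terminal $t$ claims, at every node of its disk, as much of the unclaimed cost as it can, up to $w(t)$:

$$\ell_t(u)=\min\Big\{w(t),\ c(u)-\sum_{s\prec t}\ell_s(u)\Big\}\quad\text{for }u\in N(t),$$

and $\ell_t(u)=0$ elsewhere. Thus $\ell_t\ge0$ and $\sum_t\ell_t\le c$, so

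$$\sum_t \ell_t\cdot d\ \le\ c\cdot d\ <\ \sum_t w(t)d(t).$$

Choose $t$ with $\ell_t\cdot d<w(t)d(t)$. Then $d(t)>0$, and (2) gives a $t$–$r$ path $P$ with $\ell_t(P)<w(t)$.

Truncate $P$ so that it ends at its first node $y$ with $\operatorname{dist}(t,y)\ge 2w(t)$. Such a node exists, because $r$ is one. Now every node $u$ of $P$ lies in $N(t)$, since either $u=t$ or the predecessor of $u$ is at distance less than $2w(t)$ from $t$. Also $\ell_t(u)<w(t)$, so $t$ claimed all the cost that was left at $u$. Hence

$$c(u)\ \le\ \ell_t(u)+\sum_{s\prec t:\ u\in N(s)}w(s)\qquad\text{for every }u\in P. \tag{3}$$

Form an auxiliary graph on the nodes of $P$ by joining two nodes if they are consecutive on $P$ or lie in a common disk $N(s)$ with $s\prec t$. Let $U$ be the node set of a $t$–$y$ path with the fewest edges in this graph. Each disk $N(s)$ with $s\prec t$ contains at most two nodes of $U$, since three would give a shortcut. Put

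$$A=\{s\prec t:\ N(s)\cap U\ne\emptyset\}.$$

Let $S$ consist of $U$ together with a cheapest $s$–$u$ path for each $s\in A$ and each $u\in N(s)\cap U$. Consecutive nodes of $U$ are either adjacent in $G$ or joined through some $s\in A$. So $S$ is connected, and it contains $A$, $t$, and $y$.

Summing (3) over $U$ gives $c(U)<w(t)+2w(A)$. Each $s\in A$ contributes at most two paths, and each of them costs less than $2w(s)$ outside $U$. Therefore

$$2w(t)\ \le\ \operatorname{dist}(t,y)\ \le\ c(S)\ <\ w(t)+6w(A).$$

It follows that $w(t)<6w(A)$. So $A\neq\emptyset$ and $c(S)<12w(A)$. ∎

**Proof of Theorem 2.** Each iteration reduces either $|X|$ or the number of clusters, so there are at most $n$ iterations in all.

In Phase 1, the set $S$ joins the nodes leaving $X$ to a node $t$ that is the root or remains in $X$. So the phase ends with a rooted set $T$ containing every high node. An iteration that starts with $|X|=k$ costs at most

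$$36L\,\frac{|A|}{k}\ \le\ 36L\Big(\frac1k+\frac1{k-1}+\dots+\frac1{k-|A|+1}\Big).$$

This is the harmonic sum of Klein and Ravi. Since $\sum_{i\le n}1/i\le h$ and $c(r)\le L$, Phase 1 ends with

$$c(T)\le 37hL. \tag{4}$$

In Phase 2, the set $S$ contains the leaders of all the clusters being merged. By induction, each newly formed $S_K$ is connected and contains $K$. When $K$ retires, $S_K$ also contains $r$. So $T$ remains a rooted set, and it contains the set $R$ of all retired nodes.

We pay for $S$ by charging $\pi(v)/(2h)$ to each node $v$ of the clusters being merged, with one exception: if $t\neq r$, one cluster with the most nodes is exempt. A charged cluster pays 12 times the weight of its leader. When $t\ne r$, the exempt leader weighs at most $w(t)$. So in both cases the charges total at least $12w(A)\ge c(S)$.

Whenever a node is charged, its cluster retires or at least doubles in size. Each node is therefore charged at most $h$ times. The sets that enter $T$ are charged only to nodes of $R$, and these nodes are low. So Phase 2 increases $c(T)$ by at most

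$$\tfrac12\pi(R)\ \le\ \sum_{v\in T}\pi(v)(1-d(v)). \tag{5}$$

At termination $w\cdot d\le L$. Every node outside $T$ lies in a remaining cluster, whose leader maximizes $d$ in that cluster. Hence $\sum_{v\notin T}\pi(v)d(v)\le 24h\,w\cdot d\le 24hL$, that is,

$$\pi(V\setminus T)\ \le\ 24hL+\sum_{v\notin T}\pi(v)(1-d(v)). \tag{6}$$

Adding the bounds (4), (5), and (6) gives (1). ∎

### 2.3 The Approximation Guarantee

Let $Z$ be the minimum of $c\cdot d+\pi\cdot(1-d)$ over feasible $d$. With arc variables for the flows, this is a linear program of polynomial size. The incidence vector of a rooted set is feasible, so $Z$ is at most the prize collecting optimum.

**Corollary 4.** *One can compute in polynomial time a rooted set $T$ with $c(T)+\beta\,\pi(V\setminus T)\le\beta Z$.*

**Proof.** Apply Theorem 2 to an optimal $d$, with costs $c$ and profits $\beta\pi$. ∎

The same bound holds against the relaxation used by Moss and Rabani. That relaxation has variables $x_v\ge0$ for nodes, with $x_r=1$, and $z_W\ge 0$ for sets $W\subseteq V\setminus\{r\}$. Counting the root's cost, it minimizes $c\cdot x+\sum_W\pi(W)z_W$ subject to

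$$x(\delta(S))+\sum_{W\supseteq S}z_W\ge1,\qquad x_v+\sum_{W\ni v}z_W\ge 1,$$

for non-empty $S\subseteq V\setminus\{r\}$ and $v\neq r$. Here $\delta(S)$ is the set of neighbors of $S$ outside $S$.

To see that its value is at least $Z$, take a solution $(x,z)$, and for $v\ne r$ put $q(v)=\max\{0,1-\sum_{W\ni v}z_W\}$. By the constraints, every node set meeting all $v$–$r$ paths has $x$-weight at least $q(v)$. So $v$ has a flow of value $q(v)$ to $r$ within the capacities $x$. Set $d(r)=1$, and for $u\neq r$ let $d(u)$ be the largest amount that any one of these flows puts on $u$. In a flow attaining this maximum, the portions of the paths from $u$ onward carry $d(u)$ to $r$ within the capacities $d$. Thus $d$ is feasible. Since $q(v)\le d(v)\le x_v$ for $v\ne r$, its value is at most that of $(x,z)$.

## 3 Tree Packings

This step follows Carr and Vempala (2000) and Moss and Rabani (2001). We use the ellipsoid method in the following form (Grötschel, Lovász, and Schrijver (1993), Theorem 6.4.1). Suppose that a polyhedron in $\mathbb R^m$ is defined by inequalities of encoding length at most $\varphi$ each. Given $\varphi$ and a separation oracle, a deterministic algorithm decides whether the polyhedron is empty, using a number of steps and oracle calls polynomial in $m$ and $\varphi$.

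**Proof of Theorem 1.** Consider the system, in unknowns $c,\pi\in\mathbb R^V$, consisting of $c,\pi\ge0$ and

$$\pi(T)-c(T)\ \le\ \pi\cdot d-\beta\,c\cdot d-1\qquad\text{for every rooted set }T. \tag{7}$$

Inequality (1) can be rewritten as $\pi(T)-c(T)\ge\pi\cdot d-\beta\,c\cdot d$. So for any rational $c,\pi\ge0$, Theorem 2 finds a violated constraint (7). The system is therefore infeasible, and we have a polynomial time separation oracle for it.

Run the ellipsoid method with this oracle, and let $\mathcal T$ be the polynomial size family of sets that the oracle returns. All of its answers are also valid for the subsystem in which (7) is imposed only for $T\in\mathcal T$. So this subsystem is infeasible too.

We claim that the convex hull of the incidence vectors of the sets in $\mathcal T$ meets the box $\{y: d\le y\le\beta d\}$. Otherwise, strict separation gives a vector $a$ with $a(T)\le a\cdot y-1$ for every $T\in\mathcal T$ and every $y$ in the box. Write $a=\pi-c$, where $\pi,c\ge0$ have disjoint supports. The minimum of $a\cdot y$ over the box is $\pi\cdot d-\beta\,c\cdot d$. So $(c,\pi)$ solves the subsystem, a contradiction.

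By the claim, a linear program of polynomial size finds weights $\lambda_T\ge0$, $T\in\mathcal T$, with

$$\sum_{T}\lambda_T=1,\qquad d(v)\le\sum_{T\ni v}\lambda_T\le\beta d(v)\quad\text{for all }v. \tag{8}$$

This proves part 2. Dividing the weights by $\beta$ proves part 1. ∎

## 4 The Quota Problem

As in Moss and Rabani, the remaining applications combine averaging with trimming. By (8), the packing satisfies

$$\sum_T\lambda_T\,c(T)\le\beta\,c\cdot d,\qquad \sum_T\lambda_T\,\pi(T)\ge\pi\cdot d. \tag{9}$$

We keep only the sets with $\lambda_T>0$. Let $G_D$ be the subgraph induced by the nodes $v$ with $\operatorname{dist}(r,v)\le D$. The following standard tree splitting argument takes the place of the trimming procedures of Guha et al. and of Moss and Rabani.

**Lemma 5.** *Let $T$ be a rooted set in $G_D$ and let $b>0$. In polynomial time one can cover $T$ by at most $1+2c(T)/b$ rooted sets, each of cost at most $D+b$.*

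**Proof.** Take a spanning tree of $T$ rooted at $r$. While some node has proper descendants of total cost more than $b$, let $v$ be a deepest such node. If the subtree at some child $u$ of $v$ costs more than $b/2$, let $Y$ be this subtree and put $x=u$. Otherwise put $x=v$, and add the subtrees at the children of $v$ to $Y$, one at a time, until $c(Y)>b/2$. In both cases $c(Y)>b/2$ and $c(Y\setminus\{x\})\le b$. Output $Y$ together with a cheapest $r$–$x$ path, and delete $Y$ from the tree. This happens at most $2c(T)/b$ times. Finally, output the remaining tree, which costs at most $c(r)+b\le D+b$. ∎

**Theorem 6.** *The quota problem has a polynomial time $(6\beta+1)$-approximation algorithm.*

**Proof.** Let $D$ be the largest distance from $r$ to a node of a fixed optimal set, so that $D\le\mathrm{OPT}$. We may assume that $D$ is known, by trying all $n$ candidates and keeping the cheapest result. Minimize $c\cdot d$ over feasible $d$ in $G_D$ with $\pi\cdot d\ge Q$, and put $M=\beta\,c\cdot d\le\beta\,\mathrm{OPT}$. Compute the packing (8).

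Let $T_1$ be a most profitable set of the packing among those of cost at most $2M$. There is one, by (9). If $\pi(T_1)\ge Q$, output $T_1$. Otherwise, let $\mathcal H$ be the family of sets of the packing that cost more than $2M$. By (9) and the choice of $T_1$,

$$0<Q-\pi(T_1)\le\sum_{T\in\mathcal H}\lambda_T\,\pi(T\setminus T_1). \tag{10}$$

In particular $\mathcal H\ne\emptyset$, so $M>0$. Apply Lemma 5 with $b=4M$ to each $T\in\mathcal H$. It gives $k_T\le 1+c(T)/(2M)\le c(T)/M$ pieces, so $\sum_{T\in\mathcal H}\lambda_Tk_T\le1$. Let $T_2$ be a piece that maximizes $\pi(T_2\setminus T_1)$. The right side of (10) is then at most $\pi(T_2\setminus T_1)$. So $T_1\cup T_2$ meets the quota, at cost at most $6M+D\le(6\beta+1)\mathrm{OPT}$. ∎

## 5 The Budget Problem

**Theorem 7.** *Let $B\ge c(r)$, and let $\mathrm{OPT}$ be the largest profit of a rooted set of cost at most $B$. One can compute in polynomial time a rooted set of cost at most $2B$ and profit at least $\mathrm{OPT}/(2\beta+1)$.*

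**Proof.** Every rooted set within the budget lies in $G_B$. If $B=0$, output all of $G_B$. Otherwise, maximize $\pi\cdot d$ over feasible $d$ in $G_B$ with $c\cdot d\le B$, and compute the packing (8). Apply Lemma 5 with $b=D=B$ to each set $T$ of the packing. This gives $k_T\le1+2c(T)/B$ pieces, each of cost at most $2B$. By (9), the most profitable piece $T^*$ satisfies

$$\mathrm{OPT}\le\sum_T\lambda_T\,\pi(T)\le\pi(T^*)\sum_T\lambda_Tk_T\le(1+2\beta)\,\pi(T^*).\qquad ∎$$

## 6 Concluding Remarks

The unrooted versions of the three problems follow by trying every root. We have not optimized the constant 61.

Corollary 4 solves a linear program, whereas the prize collecting algorithm of Könemann et al. is combinatorial. This makes no difference for Theorem 1, where $d$ is given and both proofs end with the ellipsoid method. We have not treated the edge capacity analogue of Theorem 1 that Moss and Rabani also state, or the finer budget trade-offs of Bateni et al.
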